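\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\g{{\mathbf g}}
\def\h{{\mathbf h}}
\def\one{{\mathbf 1}}
\def\B{{\mathcal B}}
\def\G{{\mathcal G}}
\def\K{{\mathcal K}}
\def\Oh{{\mathcal O}}
\def\R{{\mathbb R}}

\begin{document}
\title{A Positivity Proof of Convergence for Sparsified Decentralized
Optimization on Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the algorithm of Chen, Hashemi and Vikalo, in which agents minimize a
sum of convex functions by exchanging sparsified messages over a time-varying
directed network. Its mixing matrices have negative entries, and the original
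analysis studies their products through eigenvalue perturbation and Jordan forms.
We give a short proof that uses neither. We exhibit a set of probability vectors
such that a fixed number of iterations turns each of them into a consensus vector
plus a shrunken member of the same set. By linearity, the matrix products converge
geometrically. We obtain the optimality bound of Chen, Hashemi and Vikalo with
smaller constants, convergence of every agent to the minimizer, and the
$\Oh(\frac{\ln T}{\sqrt T})$ rate. The argument also repairs a gap in the original
treatment of the products.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in learning, estimation and control ask a network of $n$ agents to solve
\begin{equation}\label{eq:prob}
\min_{\x\in\R^d}\Big[f(\x):=\frac1n\sum_{i=1}^n f_i(\x)\Big],
\end{equation}
where the convex function $f_i:\R^d\to\R$ is known only to agent
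$i\in[n]:=\{1,\dots,n\}$. The distributed subgradient method \cite{NOz} solves
\eqref{eq:prob} using doubly stochastic weights, which a directed network may be
unable to provide. One remedy is the normalization used by subgradient-push
\cite{NOl}. Another is the surplus variable of Cai and Ishii \cite{CI12}, which Xi,
Wu and Khan \cite{XWK} combined with subgradient steps on a fixed graph. Chen,
Hashemi and Vikalo \cite{CHV} extended the latter scheme to time-varying graphs and
sparsified messages. Their main theorem bounds the accumulated optimality gap by the
accumulated disagreement of the agents, and they draw from it convergence at the rate
$\Oh(\frac{\ln T}{\sqrt T})$.

The bound itself comes from a telescoping sum. The difficulty is to control its
disagreement term, which involves long products of matrices with negative entries.
In \cite{CHV} this takes six lemmas and a proposition, built on the eigenvalue
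perturbation analysis of \cite{CI12}. One step, Lemma~5 there, bounds the spectral
radius of a product by those of its factors; this can fail, as
Section~\ref{sec:ex} shows. Two other approaches to such products are known. The
time-varying AB method, applied to quadratic costs, contains the basic surplus
iteration. Its linear convergence is proved in \cite{SXK} through absolute
probability sequences, a coupled system of delayed inequalities and a further
eigenvalue perturbation; see also \cite{NNN}. Closest to our argument is the work of
Cai and Ishii \cite{CI14}. They modify the surplus iteration by a nonlinear switch
that keeps all surpluses non-negative, so that the smallest state never decreases and
yields a Lyapunov function.

In this paper we show that the smallest state also controls the unmodified
iteration. It suffices to follow non-negative initial vectors whose mass lies almost
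entirely in the surplus variables, since linearity then covers all others. From such
a vector we repeatedly split off a multiple of the consensus vector, in the manner of
Doeblin's argument for Markov chains and of invariant-cone arguments for positive
matrices \cite{Bir,Sen}. This one estimate replaces all of the spectral analysis.
The remaining optimization steps are the standard ones of \cite{NOz,NOl,XWK}, and we
include them in full. No result from the cited papers is used in the proofs.

\section{Problem Setting}\label{sec:problem}

We assume that \eqref{eq:prob} has a unique minimizer $\x^*$ and write
$f^*=f(\x^*)$. The functions $f_i$ need not be smooth, and $\nabla f_i$ denotes a
subgradient. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and
inequalities involving vectors are entrywise.

Since messages are sparsified, each coordinate $m\in[d]$ sees its own network. As in
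\cite[Appendix~A]{CHV}, we describe it by a directed graph $\G_m(t)$ on $[n]$. The
graph contains all self-loops, and it contains $j\to i$ when agent $j$ sends its
$m$th entries to agent $i$ at time $t$. After re-normalizing their weights, the
agents hold a row-stochastic matrix $A_m^t$ and a column-stochastic matrix $B_m^t$
with
\begin{equation}\label{eq:support}
[A_m^t]_{ij}>0\iff [B_m^t]_{ij}>0\iff j\to i\text{ is an edge of }\G_m(t).
\end{equation}
We allow arbitrary weights of this kind. Our estimates hold for each realization of
the graphs, so the rule that selects the transmitted entries plays no role.

\section{Sparsified Optimization with Surplus Variables}\label{sec:alg}

Agent $i$ stores a state $\x_i^t\in\R^d$ and a surplus $\y_i^t\in\R^d$, with
$\y_i^0=\mathbf 0$. For $i\in[n]$ put $\z_i^t=\x_i^t$, $\z_{n+i}^t=\y_i^t$,
$\g_i^t=\nabla f_i(\x_i^t)$ and $\g_{n+i}^t=\mathbf 0$. Let
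$z_{(m)}^t,g_{(m)}^t\in\R^{2n}$ collect the $m$th entries of the vectors $\z_i^t$
and $\g_i^t$, respectively.

\begin{definition}
The $m$th mixing matrix at time $t$ and the perturbation matrix are
\[
\bar M_m^t=\begin{bmatrix}A_m^t&0\\ I-A_m^t&B_m^t\end{bmatrix},
\qquad
F=\begin{bmatrix}0&I\\0&-I\end{bmatrix}.
\]
\end{definition}

Time is divided into blocks of $\B$ steps. Given $\epsilon>0$ and stepsizes
$\alpha_k\ge0$, the algorithm of \cite{CHV} performs, for $k\B\le t<(k+1)\B$,
\begin{equation}\label{eq:update}
z_{(m)}^{t+1}=\bar M_m^t z_{(m)}^t+
\begin{cases}
\epsilon F z_{(m)}^{k\B}-\alpha_k g_{(m)}^{k\B}, & t=(k+1)\B-1,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}

{\bf Remark.} In \cite{CHV} the update is first written with a sparsification
operator, and is reduced to \eqref{eq:update} in Appendix~C there. That reduction
requires an agent to retain its own entries, and an entry that is not sent to receive
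zero weight at the other agents. We follow this convention, although the formula
printed there for $B_m^t$ tests the entry of the receiver.

\subsection{Convergence Analysis}

Fix $m$ and suppress it in the notation for products over a block. Let $A_k$, $B_k$
and $P_k$ be the products of the matrices $A_m^t$, $B_m^t$ and $\bar M_m^t$ over the
$k$th block, with later factors on the left, and let $M_k=P_k+\epsilon F$. Then
\begin{equation}\label{eq:block}
P_k=\begin{bmatrix}A_k&0\\ *&B_k\end{bmatrix},
\qquad
z_{(m)}^{(k+1)\B}=M_k z_{(m)}^{k\B}-\alpha_k g_{(m)}^{k\B}.
\end{equation}
Let $e=[\one;0]\in\R^{2n}$ be the consensus vector and let $\Pi=\frac1n e\one^T$.
Stochasticity of the weights, together with $Fe=0$ and $\one^TF=0$, gives
\begin{equation}\label{eq:inv}
M_ke=e,\qquad \one^TM_k=\one^T,\qquad M_k\Pi=\Pi M_k=\Pi .
\end{equation}
We work under the hypotheses of \cite{CHV}.

\begin{assumption}\label{as}
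\leavevmode
\begin{enumerate}[(i)]
\item For every $k$ and $m$ there is $\epsilon_0\in(0,1)$ such that $M_k$ has a
non-zero spectral gap whenever $0<\epsilon<\epsilon_0$. That is, $1$ is a simple
eigenvalue and all other eigenvalues have modulus less than $1$.
\item Only finitely many different matrices $\bar M_m^t$ occur.
\item $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\item The entries of the subgradients of every $f_i$ are at most $D$ in absolute
value.
\end{enumerate}
\end{assumption}

By (ii), all positive entries of the matrices $A_m^t$ and $B_m^t$ are at least some
$\eta\in(0,1]$. By (iv), each $f_i$ is Lipschitz with constant $D'=\sqrt d\,D$. Put
$\bar\z^t=\frac1n\sum_{i=1}^n(\x_i^t+\y_i^t)$.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{as}(i), (ii) and (iv) hold. There is $\epsilon_1>0$,
depending only on $n$, $\B$ and $\eta$, for which the following statements are true.
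\begin{enumerate}[(a)]
\item For every $\epsilon>0$ and every $1\le K\le\infty$,
\begin{equation}\label{eq:main}
2\sum_{k<K}\alpha_k\big(f(\bar\z^{k\B})-f^*\big)
\le\|\bar\z^0-\x^*\|^2+D'^2\sum_{k<K}\alpha_k^2
+\frac{4D'}{n}\sum_{i=1}^n\sum_{k<K}\alpha_k\|\z_i^{k\B}-\bar\z^{k\B}\|.
\end{equation}
\item If $0<\epsilon\le\epsilon_1$ and Assumption~\ref{as}(iii) holds, then the
right-hand side of \eqref{eq:main} is finite for $K=\infty$. Moreover,
$\x_i^t\to\x^*$ and $f(\x_i^t)\to f^*$ for every agent $i$.
\item If $0<\epsilon\le\epsilon_1$ and $\alpha_k=a/\sqrt{k+1}$ with $a>0$, then
$\min_{t\le T}f(\bar\z^t)-f^*=\Oh(\frac{\ln T}{\sqrt T})$. The same holds with
$\x_i^t$ in place of $\bar\z^t$, for every agent $i$.
\end{enumerate}
\end{theorem}

Part (a) with $K=\infty$ gives Theorem~1 of \cite{CHV}, whose first two terms on the
right carry an additional factor $n$. Parts (b) and (c) are the conclusions drawn
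from it there. Three points in the comparison need comment.

First, $\|\bar\z^0-\x^*\|$ is printed without its square in \cite{CHV}. The square
appears in the proof there and in \cite[Lemma~4]{XWK}. Second, (iv) is printed in
\cite{CHV} for the subgradients at the iterates, but the proof there also uses it as
a Lipschitz bound between $\z_i^{k\B}$ and $\bar\z^{k\B}$; we state it as \cite{XWK}
does. Third, (b) and (c) require a sufficiently small $\epsilon$, as does the product
estimate \cite[Lemma~3]{CHV}. We do not claim that $\epsilon_1$ equals $\epsilon_0$
or the explicit threshold of \cite[Lemma~2]{CHV}. Section~\ref{sec:ex} shows that
the theorem becomes false if the square is dropped, if (iv) is assumed only at the
iterates, or if $\epsilon_1$ is replaced by $\epsilon_0$. The proof of
Theorem~\ref{thm} is given in the appendices.

\section{Examples}\label{sec:ex}

The four examples below explain the form of Theorem~\ref{thm} and are not used in
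its proof. In each we take $d=1$ and $f_i(x)=|x|$, with subgradient $0$ at the
origin, and the stepsizes satisfy Assumption~\ref{as}(iii). We write
$J=\frac1n\one\one^T\in\R^{n\times n}$.

{\bf The square.} Start all agents at $R>0$. They move together, so the last term of
\eqref{eq:main} vanishes. Fix $K$ with $s:=\sum_{k<K}\alpha_k>n/2$. The infinite sum
on the left is at least $2s(R-s)$, which exceeds $nR+nD'^2\sum_k\alpha_k^2$ for
large $R$.

{\bf The subgradient bound.} Let $n=2$ and $\B=1$, and let both weight matrices be
$J$. Take initial states $(1,7)$, $\epsilon\le\min\{\frac13,\epsilon_1\}$,
$\alpha_0=4$, and $\alpha_k\le1$ for $k\ge1$. At time $1$ the states are $(0,0)$ and
the surpluses are $(-3,3)$. From then on they have the form $(p,-p)$ and $(q,-q)$,
and the update
$(p,q)\mapsto(\epsilon q-\alpha_k\operatorname{sgn}p,\;p-\epsilon q)$ preserves the
bounds $|p|\le2$, $|q|\le3$. Adding $L\max\{x-3,0\}$ to $f_1$ therefore changes
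neither the iterates, nor their subgradients, nor $\x^*$ and $f^*$. Yet
$f(\bar\z^0)=f(4)\to\infty$ as $L\to\infty$, while the right-hand side of
\eqref{eq:main}, with $D$ measured at the iterates only, stays finite and fixed.

\medskip
The other two examples alternate between two blocks. Suppose that the product over
one period has a left eigenvector $\ell$, with eigenvalue $\mu>1$, whose state part
is non-zero. Each period multiplies $\ell^Tz$ by $\mu$ up to a bounded gradient term,
so $z$ is unbounded for suitable large initial states. The first block row of
\eqref{eq:block} then shows that the states are unbounded.

{\bf The size of $\epsilon$.} Let $n=\B=2$. In one block all weight matrices are
$J$. The other block has a step with $A=B=I$ and a step with
$A=\frac12I+\frac12J$, $B=\frac13I+\frac23J$. On vectors $(p,p,q,q)$, both perturbed
products have eigenvalues $1$ and $1-\epsilon$. On vectors $(p,-p,q,-q)$ they act as
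\[
N_1=\begin{bmatrix}0&\epsilon\\0&-\epsilon\end{bmatrix},\qquad
N_2=\begin{bmatrix}1/2&\epsilon\\ 1/2&1/3-\epsilon\end{bmatrix}.
\]
The characteristic polynomial of $N_2$ takes the values $\frac13$, $2-2\epsilon$ and
$\frac16-\epsilon$ at $1$, $-1$ and $0$. Hence both blocks have a spectral gap for
all $\epsilon\in(0,1)$. However, $N_1N_2$ has the left eigenvector
$(\frac12,\frac13-\epsilon)$ with eigenvalue $\epsilon(\epsilon+\frac16)$, which
exceeds $1$ at $\epsilon=0.95$. Thus spectral gaps of the factors do not control the
product.

{\bf The common graph.} Without \eqref{eq:support}, Assumption~\ref{as} does not
imply convergence, however small $\epsilon$ is. Let $n=4$ and $\B=2$. Let $U$ have
rows $(1,0,0,0)$, $(0,1,0,0)$, $\frac13(0,1,1,1)$, $\frac13(1,0,1,1)$, and let $V$ be
$U$ with its last two rows exchanged. Let $M$ be the perturbed product for the steps
$(A,B)=(U,J)$ and then $(V,U^T)$. Alternate it with $SMS$, where $S$ exchanges agents
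$3$ and $4$. On vectors $(p,-p,q,-q,u,-u,w,-w)$, the matrix $M$ acts by
\[
(p,q,u,w)\mapsto\Big(p+\epsilon u,\ \frac p3+\epsilon w,\
-\frac{p+3q}9-\epsilon u,\ -\frac{2p}3-\epsilon w\Big).
\]
At $\epsilon=0$ the eigenvalues are $1,0,0,0$, and the first has derivative
$-\frac29$ in $\epsilon$. On vectors $(p,p,q,q,u,u,w,w)$ modulo $e$, the eigenvalues
at $\epsilon=0$ are $1,\frac49,0$. Here the first has right eigenvector
$[0;\frac14U^T\one]$ and left eigenvector $z\mapsto\one^Tz-4p$, so its derivative is
$-\frac43$. Hence $M$ and $SMS$ satisfy Assumption~\ref{as}(i). On the first
subspace, however, $\det(I-SM)=-\frac29\epsilon^2<0$. So $SM$, and with it the period
product $(SM)^2$, has an eigenvalue greater than $1$ for every $\epsilon>0$. The
corresponding left eigenvector has a non-zero state part, because the block of $SM$
that takes $(p,q)$ to $(u,w)$ is invertible.

\section{Conclusion}

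We gave an elementary proof of the convergence theorem for the sparsified algorithm
of \cite{CHV}. Although its mixing matrices have negative entries, they behave like
positive matrices on a set of vectors large enough to determine their products. The
threshold we obtain is $\eta^{2n\B}$ divided by a constant that depends on $n$ and
$\B$. It would be useful to find larger thresholds for particular families of
networks.

\appendix
\section*{Appendices}
Appendices~\ref{app:conn} and~\ref{app:prod} treat the matrix products for a fixed
coordinate $m$; the new argument is in Appendix~\ref{app:prod}. The remaining
appendices deduce Theorem~\ref{thm}. An empty product is the identity.

\section{A consequence of Assumption~\ref{as}(i)}\label{app:conn}

The spectral gap is used only to see that the network is connected over each block.
For a fixed graph, the necessity of strong connectivity is part of
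\cite[Theorem~1]{CI12}. The passage from connectivity to positive products is
standard.

\begin{lemma}\label{lem:pos}
Under Assumption~\ref{as}(i) and (ii), every product of $n-1$ or $n$ consecutive
matrices $A_k$ has all entries at least $\theta:=\eta^{n\B}$. The same is true of the
matrices $B_k$.
\end{lemma}

\begin{proof}
Let $S$ be a non-empty proper subset of $[n]$, and suppose that no edge enters $S$
during block $k$. Then $W=\{[x;y]:x_i=y_i=0\text{ for }i\in S\}$ is invariant under
$M_k$. By \eqref{eq:inv}, $M_k-I$ maps $W$ into its proper subspace
$W\cap\one^\perp$, so $M_k$ fixes a non-zero vector of $W$. It also fixes
$e\notin W$. This holds for every $\epsilon$ and contradicts (i).

Thus, in every block, some edge enters each such set $S$. Since the diagonal weights
are positive, multiplication by $A_k$ or $B_k$ strictly enlarges the support of a
non-zero non-negative vector, unless that support is already $[n]$, in which case it
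remains so. Products of at least $n-1$ blocks are therefore positive. A positive
entry of a product of at most $n\B$ weight matrices is at least $\eta^{n\B}$.
\end{proof}

\section{Lemma~\ref{lem:prod} and its proof}\label{app:prod}

\begin{lemma}\label{lem:prod}
Under Assumption~\ref{as}(i) and (ii), there is $\epsilon_1=\epsilon_1(n,\B,\eta)>0$
with the following property. For each $\epsilon\in(0,\epsilon_1]$ there are
$\Gamma>0$ and $\sigma\in(0,1)$, independent of $m$, such that in the
$\ell_1$ operator norm
\[
\|M_{k-1}\cdots M_s-\Pi\|_1\le\Gamma\sigma^{k-s}\qquad\text{for all }k\ge s\ge0.
\]
\end{lemma}

\begin{proof}
Let $\gamma\in(0,1)$, to be chosen below, and let $0<\epsilon\le\epsilon_1:=\gamma^2$.
Consider the set of probability vectors
\[
\K=\Big\{z=[x;y]\in\R^{2n}:\ z\ge0,\ \ \one^Tz=1,\ \ \min_ix_i=0,\ \
\max_ix_i\le\gamma\Big\}.
\]
We claim that any product of $n$ consecutive matrices $M_k$ sends each $z\in\K$ to a
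vector of the form
\begin{equation}\label{eq:split}
c\,e+(1-nc)\,z',\qquad z'\in\K,\qquad \theta\epsilon/2\le c<1/n .
\end{equation}

\noindent{\bf Splitting step.} Number the $n$ blocks $0,\dots,n-1$ and put
$[x^{(j)};y^{(j)}]=M_{j-1}\cdots M_0z$ for $0\le j\le n$. In this step $\Oh(\cdot)$
is an entrywise bound whose constant depends only on $n$ and $\B$. We have
$z=[0;y]+\Oh(\gamma)$, $M_j=P_j+\Oh(\gamma)$ and $P_j=\Oh(1)$. Hence the block form
\eqref{eq:block} gives
\begin{align}
y^{(j)}&=B_{j-1}\cdots B_0\,y+\Oh(\gamma),\label{eq:y}\\
x^{(n)}&=A_{n-1}\cdots A_0\,x
+\epsilon\sum_{j=0}^{n-1}A_{n-1}\cdots A_{j+1}\,y^{(j)}.\label{eq:x}
\end{align}
Since $y\ge0$ and $\one^Ty\ge1-n\gamma$, Lemma~\ref{lem:pos} shows that both
$y^{(n)}$ and the term $j=0$ of the sum are at least $\theta-\Oh(\gamma)$. By
\eqref{eq:y}, every term of the sum lies between $-\Oh(\gamma)$ and $\Oh(1)$.
Finally, $0\le A_{n-1}\cdots A_0x\le(1-\theta)\gamma$, because each row of this
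row-stochastic product puts weight at least $\theta$ on a zero entry of $x$.
Consequently there is a constant $C=C(n,\B)\ge n$ such that
\[
y^{(n)}\ge\theta-C\gamma,\qquad
\epsilon(\theta-C\gamma)\le x^{(n)}\le(1-\theta)\gamma+C\epsilon .
\]
Choose $\gamma=\theta/(2C)$. Since $\epsilon\le\gamma^2$, we obtain
\[
y^{(n)}\ge0,\qquad \theta\epsilon/2\le x^{(n)}\le(1-\theta/2)\gamma .
\]
Let $c=\min_ix_i^{(n)}$. The vector $[x^{(n)};y^{(n)}]-ce$ is non-negative, one of
its state entries is zero, and all of them are at most $(1-\theta/2)\gamma$. By
\eqref{eq:inv}, its entries sum to $1-nc\ge1-n\gamma\ge1-\theta/2$. Dividing it by
$1-nc$ gives a vector $z'\in\K$, which proves \eqref{eq:split}.

\medskip
\noindent{\bf Iteration step.} Put $\sigma=(1-n\theta\epsilon/2)^{1/n}$, and let
$\Phi$ be a product of $qn$ consecutive matrices $M_k$. For $z\in\K$, applying
\eqref{eq:split} $q$ times and using $M_ke=e$ gives $\Phi z=be+\rho z'$ with
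$b\in\R$, $z'\in\K$ and $0<\rho\le\sigma^{qn}$. Therefore
\[
\|(\Phi-\Pi)z\|_1=\|(I-\Pi)\Phi z\|_1=\rho\,\|z'-e/n\|_1\le2\sigma^{qn}.
\]
Also $(\Phi-\Pi)e=0$. The set $\K\cup\{e\}$ spans $\R^{2n}$: in terms of the standard
basis vectors $u_j$, the set $\K$ contains every $u_{n+i}$ and, if $n\ge2$, every
$\gamma u_i+(1-\gamma)u_{n+i}$, while $e=u_1$ if $n=1$. Expanding in this fixed basis
proves the lemma when $n$ divides $k-s$. In general fewer than $n$ factors are left
over. They have uniformly bounded norm, and $M_k(\Phi-\Pi)=M_k\Phi-\Pi$, so they only
change $\Gamma$.
\end{proof}

Condition \eqref{eq:support} has entered only through Lemma~\ref{lem:pos}. Hence
Theorem~\ref{thm} also holds when $A_m^t$ and $B_m^t$ have different graphs, provided
that both contain all self-loops and each has a strongly connected union over every
block.

\section{Lemma~\ref{lem:dis} and its proof}\label{app:dis}

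Let $\delta_k=\max_{i\in[n]}\|\x_i^{k\B}-\bar\z^{k\B}\|$ denote the disagreement at
the start of block $k$.

\begin{lemma}\label{lem:dis}
Suppose that Assumption~\ref{as}(i), (ii) and (iv) hold and that
$0<\epsilon\le\epsilon_1$. There is a constant $C_1$ such that, for all $K$,
\[
\sum_{k<K}\delta_k^2\le C_1\Big(1+\sum_{k<K}\alpha_k^2\Big).
\]
\end{lemma}

\begin{proof}
Unrolling \eqref{eq:block} and using \eqref{eq:inv},
\[
(I-\Pi)z_{(m)}^{k\B}=(M_{k-1}\cdots M_0-\Pi)z_{(m)}^0
-\sum_{s=1}^{k}\alpha_{s-1}(M_{k-1}\cdots M_s-\Pi)g_{(m)}^{(s-1)\B}.
\]
For $i\in[n]$, the $i$th entry on the left is the $m$th entry of
$\x_i^{k\B}-\bar\z^{k\B}$. Set $\alpha_{-1}=1$. Applying Lemma~\ref{lem:prod} and
(iv) and summing over $m$, we get
$\delta_k\le C_2\sum_{s=0}^k\sigma^{k-s}\alpha_{s-1}$, with $C_2$ independent of $k$.
By the Cauchy--Schwarz inequality,
$\delta_k^2\le\frac{C_2^2}{1-\sigma}\sum_{s=0}^k\sigma^{k-s}\alpha_{s-1}^2$. Summing
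over $k<K$ proves the lemma with $C_1=C_2^2/(1-\sigma)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm}(a) and (b)}\label{app:main}

Let $\h_k=\frac1n\sum_{i=1}^n\g_i^{k\B}$ and $r_k=\|\bar\z^{k\B}-\x^*\|^2$. Since
$\one^TM_k=\one^T$, we have $\bar\z^{(k+1)\B}=\bar\z^{k\B}-\alpha_k\h_k$, and so
\[
2\alpha_k\langle\h_k,\bar\z^{k\B}-\x^*\rangle=r_k-r_{k+1}+\alpha_k^2\|\h_k\|^2 .
\]
Convexity and (iv) give, with all iterates taken at time $k\B$,
\[
f_i(\bar\z)-f_i(\x^*)\le D'\|\x_i-\bar\z\|+\langle\g_i,\x_i-\x^*\rangle
\le2D'\|\x_i-\bar\z\|+\langle\g_i,\bar\z-\x^*\rangle .
\]
Averaging over $i$ and multiplying by $2\alpha_k$, we obtain
\begin{equation}\label{eq:step}
2\alpha_k\big(f(\bar\z^{k\B})-f^*\big)\le r_k-r_{k+1}+\beta_k,\qquad
\beta_k:=D'^2\alpha_k^2+\frac{4D'}n\sum_{i=1}^n\alpha_k\|\x_i^{k\B}-\bar\z^{k\B}\|.
\end{equation}
Summing over $k<K$ proves (a). This part uses neither (i), (ii) nor
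\eqref{eq:support}.

Now let $\epsilon\le\epsilon_1$. Since
$\beta_k\le D'^2\alpha_k^2+2D'(\alpha_k^2+\delta_k^2)$, Lemma~\ref{lem:dis} gives
\begin{equation}\label{eq:beta}
\sum_{k<K}\beta_k=\Oh\Big(1+\sum_{k<K}\alpha_k^2\Big)
\end{equation}
uniformly in $K$. Under (iii), the right-hand side of \eqref{eq:main} is therefore
finite for $K=\infty$. As $\sum_k\alpha_k=\infty$, it follows that
$f(\bar\z^{k\B})\to f^*$ along a subsequence. By \eqref{eq:step}, the non-negative
sequence $r_k+\sum_{j\ge k}\beta_j$ is non-increasing, so $r_k$ converges. The
subsequence is thus bounded, and each of its limit points minimizes $f$ and so equals
$\x^*$. Hence $r_k\to0$.

Lemma~\ref{lem:dis} also gives $\delta_k\to0$, so $\x_i^{k\B}\to\x^*$ for all $i$.
For $k\B\le t<(k+1)\B$, each entry of $\x_i^t$ is a convex combination of the
corresponding entries of $\x_1^{k\B},\dots,\x_n^{k\B}$. Thus $\x_i^t\to\x^*$, and
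$f(\x_i^t)\to f^*$ by continuity. This proves (b). \qed

\section{Proof of the rate in Theorem~\ref{thm}(c)}\label{app:rate}

Let $K=\lfloor T/\B\rfloor+1$. The stepsizes $\alpha_k=a/\sqrt{k+1}$ satisfy
$\sum_{k<K}\alpha_k\ge a\sqrt K$ and $\sum_{k<K}\alpha_k^2\le a^2(1+\ln K)$. Neither
\eqref{eq:step} nor \eqref{eq:beta} uses (iii), so
\[
\min_{t\le T}f(\bar\z^t)-f^*
\le\frac{r_0+\sum_{k<K}\beta_k}{2\sum_{k<K}\alpha_k}
=\Oh\Big(\frac{\ln T}{\sqrt T}\Big).
\]
For agent $i$ we have $f(\x_i^{k\B})\le f(\bar\z^{k\B})+D'\delta_k$. This adds at
most $D'\sum_{k<K}(\alpha_k^2+\delta_k^2)=\Oh(\ln T)$ to the numerator, and the same
rate follows. \qed

\end{document}
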